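# A Sharp Conjugate Parameter Threshold for Accelerating Relaxed Conjugate Gradient Projection Methods on Unconstrained Cocoercive Equations

Claude

*Autonomous unpublished manuscript*

Conjugate gradient projection methods are usually improved by redesigning the conjugate parameter or the line search. This paper determines how much such redesign can achieve on unconstrained cocoercive equations, when the conjugate parameters lie in $[0,\bar\beta]$ and the projection may be relaxed. For every $\bar\beta>1$, an explicit method with under-relaxed projections reaches residual $\varepsilon$ in $O(\varepsilon^{-1}\ln^{20}(1/\varepsilon))$ iterations, which is optimal up to the logarithm. For every $\bar\beta<1$ and small $\varepsilon$, there is one high-dimensional equation on which every admissible choice of parameters and step sizes needs $\Omega(\varepsilon^{-2}\ln^{-340}(1/\varepsilon))$ iterations. In particular, no line search gives the method of Liu, Jian, and Jiang with $\nu>1$ a complexity exponent below 2. The case $\bar\beta=1$ is left open.

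## 1. Introduction

Monotone equations describe many fixed point, equilibrium, and signal recovery problems. We study

$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$

where $F$ is cocoercive:

$$(F(x)-F(y))^T(x-y)\ge L^{-1}\|F(x)-F(y)\|^2\qquad\forall x,y\in\mathbb R^n.\tag{2}$$

Such a mapping is monotone and $L$-Lipschitz. The identity minus any nonexpansive mapping is an example.

The conjugate gradient projection method (CGPM) combines the hyperplane projection of Solodov and Svaiter [1] with a conjugate gradient direction. Its versions [2–5] differ mainly in the conjugate parameter and the line search. Liu, Jian, and Jiang [5] introduced a parameter whose damped denominator confines it to $[0,1/\nu]$, where $\nu>1/2$. They proved global convergence and asked how their line search could be improved. The endpoint $1/\nu$ can lie on either side of 1, and this turns out to separate two complexity regimes.

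With a suitable line search, projection steps reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations; see [6] for a recent treatment. Anchored iterations, which are not CGPMs, attain the optimal order $\varepsilon^{-1}$ [7–9]. The order $\varepsilon^{-2}$ cannot be improved by extragradient-type methods with constant coefficients [10]. Varying step sizes, however, accelerate the extragradient method on biaffine problems [11] and gradient descent on convex functions [12]. The lower bounds for gradient descent in [13–15] concern predetermined schedules. Our lower bound shares with [13, 14] the idea of turning long steps into overshoots, but it uses one mapping for all step sequences.

This paper makes three contributions.

(i) For $\bar\beta>1$, an under-relaxed two-term CGPM with nonnegative parameters is shown to be nearly optimal for (1)–(2).

(ii) For $\bar\beta<1$, polynomial acceleration is shown to be impossible, even if all parameters are chosen with full knowledge of $F$.

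(iii) The best complexity exponent is thus found for every $\bar\beta\ne1$. This limits what any new line search can achieve for the method of [5] with $\nu>1$.

Section 2 defines the class of methods and the new algorithm. Section 3 analyzes the algorithm, and Section 4 constructs the worst-case example. Section 5 derives the threshold and applies it to [5]. Section 6 concludes.

## 2. A Class of CGPMs and a New Algorithm

### 2.1. The Class of Methods

Fix $\bar\beta\ge0$ and $1\le\bar\gamma<2$. A *run* from $x_0$, with $d_{-1}=0$, is any sequence satisfying

$$d_k=-F(x_k)+\beta_kd_{k-1},\qquad 0\le\beta_k\le\bar\beta,\tag{3}$$

$$z_k=x_k+\alpha_kd_k,\qquad \alpha_k>0,\qquad F(z_k)^Td_k\le0,\tag{4}$$

$$x_{k+1}=x_k-\xi_kF(z_k),\qquad \xi_k=\gamma_k\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2},\qquad 0\le\gamma_k\le\bar\gamma.\tag{5}$$

A run stops if it meets a zero of $F$. The inequality in (4) is the separation property that a line search for the projection method must provide. The exact projection corresponds to $\gamma_k=1$.

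Scaling $F$ or the variables maps runs to runs. Given $L$ and a bound on the initial distance to a solution, we may therefore assume the following.

**Assumption H.** Inequality (2) holds with $L=1$, and $F$ has a zero $x^*$ with $\|x_0-x^*\|\le1$.

Throughout, $\ell=\ln(1/\varepsilon)$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\bar\beta$ and $\bar\gamma$. The tolerance $\varepsilon$ is sufficiently small in terms of these two numbers.

### 2.2. A New Step Size Strategy

Let $\bar\beta>1$, and put

$$\eta=\ell^{-7},\qquad g=\ell^{-3},\qquad b=\lceil1/g\rceil.$$

In the algorithm and its analysis we replace $F$ by $\eta F$. Thus (2) holds with $L=\eta$, and the target residual is $\eta\varepsilon$.

The algorithm works in cycles. A cycle starts at a point $x$, with $v=F(x)$. Repeated use of $\beta_k=\bar\beta$ freezes the direction near a multiple of $-v$, so each trial point is essentially the iterate minus $hv$, for an offset $h$ of our choice. Raising and then lowering $h$ at suitable times reduces the residual.

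These times are found from the *probe*

$$y_0=x,\quad y_1=x-2v,\quad y_{j+1}=y_j-F(y_j)\ \ (j\ge1),\qquad \Delta_j=1-\frac{F(y_j)^Tv}{\|v\|^2}.$$

Let $m=\lceil4/\|v\|\rceil$, and let $K$ be the first $j\ge1$ with $\Delta_j\ge\ell^{-1}(j/m)^{1+1/\ell}$. Put

$$\Theta=\Delta_K,\qquad \delta=1-\frac{\|F(y_K)\|^2}{\|v\|^2},\qquad \Lambda(H)=-\sum_{j=0}^{K-1}(H_{j+1}-H_j)(\Delta_{j+1}-\Delta_j).$$

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $T\in\{b,2b,4b,\dots\}$ with $T\le K/4$, define

$$\bar H_j=\frac{j(K-j)}K,\qquad H^{(T)}_j=\bar H_j\left[\chi\!\left(\frac{\bar H_j}T\right)-\chi\!\left(\frac{\bar H_j}{2T}\right)\right]\ge0.$$

If $\delta\ge\ell^{-2}\Theta$, take $H=0$ and $K'=K$. Otherwise take the profile $H=H^{(T)}$ that maximizes $\Lambda$, and $K'=K-T$. The offsets and update coefficients are

$$h_j=2+gH_j\quad(1\le j\le K'),\qquad \xi_j=1-(h_{j+1}-h_j)\quad(1\le j<K'),\tag{6}$$

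$$\xi_j=h_j/2,\qquad h_{j+1}=h_j-g^2\xi_j\qquad(K'\le j<K''),\tag{7}$$

where $K''$ is the first index with $h_{K''}\le\varepsilon^2$. Since $h_{K'}=2$, we have $K''=K'+O(\ell^7)$.

### 2.3. Algorithm

**Algorithm 1.**

*Step 0.* Set $x=x_0$.

*Step 1.* Put $v=F(x)$. If $\|v\|\le\eta\varepsilon$, stop.

*Step 2.* Compute the probe and the numbers (6)–(7).

*Step 3.* Perform $\lceil\ell^2\rceil$ iterations with $\gamma=0$ and trial point $x-v$. Use $\beta=0$ in the first and $\beta=\bar\beta$ in the others. The direction is now $-\Sigma v$, where $\Sigma\ge\bar\beta^{\ell^2-1}$.

*Step 4.* For $j=1,\dots,K''-1$, perform an iteration with $\beta=\bar\beta$, step size $\alpha=h_j/(\bar\beta^j\Sigma)$, and update coefficient $\xi_j$. Call the resulting iterate $x$, and go to Step 1.

Theorem 1 will show that Step 4 satisfies (4)–(5) with $0<\gamma<1$.

## 3. Convergence Property

We begin with two standard facts.

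**Lemma 1** (cf. [1]). *For a monotone $F$ with a zero $x^*$, every run satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-(2/\bar\gamma-1)\|x_{k+1}-x_k\|^2.\tag{8}$$

*Proof.* Expand the left side and use $F(z_k)^T(x_k-x^*)\ge F(z_k)^T(x_k-z_k)\ge\xi_k\|F(z_k)\|^2/\bar\gamma$. □

**Lemma 2.** *Let $0<\xi\le2$ and $p\in\mathbb R^n$. The map $z\mapsto z^+=z-\xi(F(z)-p)$ is nonexpansive, and*

$$\|F(z^+)-p\|^2\le\|F(z)-p\|^2-\frac1{2\eta}\|F(z^+)-F(z)\|^2.$$

*Proof.* Expand the squares, apply (2) with $L=\eta$, and use $2/(\xi\eta)-1\ge1/(2\eta)$. □

In the next two lemmas, $\|x-x^*\|\le1$ and $\|v\|>\eta\varepsilon$.

**Lemma 3.**

(i) *We have $K\le m$ and $c\ell^{-1}K\|v\|\le\Theta\le2/\ell$. For $j\le K$,*

$$0\le\Delta_j\le(j/K)^{1+1/\ell}\,\Theta,\qquad \|F(y_j)\|\le\|v\|,\qquad\|F(y_j)-v\|^2\le2\Theta\|v\|^2.$$

(ii) *If $\delta<\ell^{-2}\Theta$, then $K>10b$ and the selected profile satisfies $\Lambda(H)\ge c\ell^{-2}\Theta$.*

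*Proof.* (i) By Lemma 2, the probe stays within distance 1 of $x^*$. Hence

$$\sum_{j=1}^m(1-\Delta_j)=\frac{(y_1-y_{m+1})^Tv}{\|v\|^2}\le\frac m2 .$$

Some $\Delta_j$ with $j\le m$ is therefore at least $1/2$, so $K\le m$. The lower bound on $\Theta$ follows from $m\le5/\|v\|\le\varepsilon^{-2}$. The upper bound follows from $|\Delta_{j+1}-\Delta_j|\le2\eta$.

The remaining claims are invariant under $F\mapsto F(\|v\|\,\cdot)/\|v\|$, so assume $\|v\|=1$. By Lemma 2, $\|F(y_j)\|$ is nonincreasing and $\sum_{j<K}\|F(y_{j+1})-F(y_j)\|^2\le2\eta\delta$. The rest of (i) follows from the minimality of $K$ and the identity

$$2\Delta_j=\|F(y_j)-v\|^2+1-\|F(y_j)\|^2.$$

(ii) For any set $I$ of at most $10b$ indices below $K$, this identity and the Cauchy–Schwarz inequality give

$$\sum_{j\in I}|\Delta_{j+1}-\Delta_j|\le\frac\delta2+\sqrt{2\Theta}\sqrt{20b\eta\delta}\le\ell^{-2}\Theta.\tag{9}$$

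Since $\Delta_0=0$ and $\Delta_K=\Theta$, this forces $K>10b$. Summation by parts and (i) yield

$$\Lambda(\bar H)=\frac{K-1}K\Theta-\frac2K\sum_{0<j<K}\Delta_j\ge\Theta\left(1-\frac1K-\frac2{2+1/\ell}\right)\ge\frac\Theta{3\ell}.$$

The remainder $\bar H-\sum_TH^{(T)}=\bar H\,(1-\chi(\bar H/b))$ has bounded first differences, at most $10b$ of which are nonzero. By (9), its $\Lambda$-value is $O(\ell^{-2}\Theta)$. There are $O(\ell)$ values of $T$, which proves (ii). □

We next analyze a cycle with an exactly frozen direction:

$$\tilde x_1=x,\qquad\tilde z_j=\tilde x_j-h_jv,\qquad\tilde x_{j+1}=\tilde x_j-\xi_jF(\tilde z_j).$$

**Lemma 4.** *We have $\|F(\tilde z_j)-v\|\le C\ell^{-1/2}\|v\|$ for all $j\le K''$, and*

$$\|F(\tilde x_{K''})\|^2\le(1-c\ell^{-5}\Theta)\|v\|^2.$$

*Proof.* Normalize $\|v\|=1$. Put $G=F-v$ and $E_j=\|F(\tilde z_j)\|^2-1$. We first prove

$$\|G(\tilde z_j)\|^2\le C\Theta\quad(j\le K'),\qquad E_{K'}\le-c\ell^{-5}\Theta.\tag{10}$$

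If $H=0$, then $\tilde z_j=y_j$, and (10) follows from Lemma 3(i) and $\delta\ge\ell^{-2}\Theta$.

Now let $H=H^{(T)}$. This profile vanishes for $j\le T$ and for $j\ge K'$. It has $O(T)$ nonzero entries, and its differences of order $r=1,2,3$ are $O(T^{1-r})$. Put

$$a_j=g(H_{j+1}-H_j),\qquad s=\lceil gT\rceil,\qquad e_j=\tilde z_j-y_j.$$

Then $\sum_j|a_j|\le Cs$ and $s\le2gT$. The maps $U_j(z)=z-v-\xi_jG(z)$ are nonexpansive, and

$$\tilde z_{j+1}=U_j(\tilde z_j),\qquad y_{i+1}=U_j(y_i)-a_jG(y_i)\quad(i\ge1).\tag{11}$$

Thus $e_j=0$ for $j\le T$, and $\|e_j\|\le Cs\sqrt\Theta$ for $j\le K'$.

*The component of $e_j$ along $v$.* For $T\le j\le K'$, the indices $j\pm s$ lie in $[1,K]$. By Lemma 3(i), the vectors $X_j^\pm=\tilde z_j-y_{j\pm s}$ satisfy

$$X_j^\pm=\pm sv+O(s\sqrt\Theta),\qquad v^TX_j^\pm=\pm s+v^Te_j+O(s\Theta).\tag{12}$$

By (11), $\|X_{j+1}^\pm-a_jG(y_{j\pm s})\|\le\|X_j^\pm\|$. Since $G(y_{j\pm s})^Tv=O(\Theta)$, we get

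$$\|X_{j+1}^\pm\|^2\le\|X_j^\pm\|^2+2a_jG(y_{j\pm s})^TX_{j+1}^\pm\le\|X_j^\pm\|^2+C|a_j|s\Theta .$$

As $\|X_T^\pm\|\le s$, it follows that $\|X_j^\pm\|\le s(1+C\Theta)$. Using both signs in (12) gives

$$|v^Te_j|\le Cs\Theta.\tag{13}$$

*Pointwise bounds.* Put $\Delta'_j=-v^TG(\tilde z_j)$ and $u_j=a_j/\xi_j$. Lemma 2 with $p=-u_jv$ gives

$$E_{j+1}-E_j\le2u_j(\Delta'_{j+1}-\Delta'_j).\tag{14}$$

Let $Q=\max\|G(\tilde z_j)\|^2$, with maxima taken over $T\le j\le K'$. Monotonicity between $\tilde z_j$ and $y_{j\pm s}$, together with (12), shows that

$$|\Delta'_j|\le C\Theta+C\sqrt{\Theta Q}.$$

The sequence $u_j$ has total variation $O(g)$, and $E_T\le0$. Summing (14) by parts therefore gives $E_j\le Cg\max|\Delta'_i|$. Since $\|G(\tilde z_j)\|^2=E_j+2\Delta'_j$, we obtain $Q\le C\Theta+C\sqrt{\Theta Q}$. Hence $Q\le C\Theta$ and $|\Delta'_j|\le C\Theta$.

*The decrease.* Write $H''_j=H_{j+1}-2H_j+H_{j-1}$. Then $u_j-u_{j-1}=gH''_j(1+O(g))$ and $\sum_j|H''_j|\le C$. From (14),

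$$E_{K'}\le-2g\sum_{j=T}^{K'}H''_j\Delta'_j+Cg^2\Theta .$$

For $j<K'$, (11) gives $\Delta'_j-\Delta_j=v^T(e_{j+1}-e_j)+O(g\Theta)$. Also $H''_{K'}=O(1/T)=O(g)$. Another summation by parts, with (13), yields

$$\sum_{j=T}^{K'}H''_j(\Delta'_j-\Delta_j)=O(s\Theta/T)+O(g\Theta)=O(g\Theta).$$

Since $\sum_jH''_j\Delta_j=\Lambda(H)$, we conclude that $E_{K'}\le-2g\Lambda(H)+Cg^2\Theta$. Lemma 3(ii) now gives (10).

*The final phase.* During (7), $\tilde z_{j+1}=\tilde z_j-\xi_j(F(\tilde z_j)-g^2v)$. By Lemma 2, the quantity

$$\|F(\tilde z_j)-g^2v\|^2=(1-g^2)E_j+g^2\|G(\tilde z_j)\|^2+(1-g^2)^2$$

is nonincreasing. Hence $E_{K''}\le E_{K'}+Cg^2\Theta\le-c\ell^{-5}\Theta$. In this phase $\sum_j\xi_j\le2/g^2$, so $F(\tilde z_j)$ changes by at most $C\eta/g^2=C/\ell$. Finally, $\|\tilde x_{K''}-\tilde z_{K''}\|\le\varepsilon^2$, and this error is absorbed because $\Theta\ge c\ell^{-8}\varepsilon$. □

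**Theorem 1.** *Let Assumption H hold, let $\bar\beta>1$, and let $\varepsilon$ be sufficiently small. Algorithm 1 generates a run with all $\gamma_k\in[0,1)$. It finds an iterate at which the original mapping has residual at most $\varepsilon$, within $O(\varepsilon^{-1}\ln^{20}(1/\varepsilon))$ iterations and evaluations of $F$, including the probes.*

*Proof.* Step 3 satisfies (4), because $F(x-v)^Tv\ge(1-\eta)\|v\|^2$. Let $\hat x_j,\hat z_j$ be the points generated in Step 4. By (3),

$$\hat z_j=\hat x_j-h_j(v+r_j),\qquad r_j=\Sigma^{-1}\sum_{i=1}^j\bar\beta^{-i}F(\hat x_i).$$

Suppose that all earlier iterations satisfy (3)–(5). Lemma 1 gives $\|F(\hat x_i)\|\le\eta\le\|v\|/\varepsilon$ for $i\le j$. Hence $\|r_j\|\le C\varepsilon^{-1}\bar\beta^{-\ell^2}\|v\|$. By nonexpansiveness,

$$\|\hat x_{j+1}-\tilde x_{j+1}\|\le\|\hat x_j-\tilde x_j\|+2h_j\|r_j\|.$$

Since $h_j,K''\le\varepsilon^{-2}$, the actual and ideal points differ by at most $\varepsilon^2\|v\|$. Lemma 4 then gives $F(\hat z_j)^T(v+r_j)>0$ and

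$$\gamma=\frac{\xi_j\|F(\hat z_j)\|^2}{h_jF(\hat z_j)^T(v+r_j)}\le\frac12+C\ell^{-1/2}<1 .$$

By induction, the algorithm generates a run.

By Lemmas 3 and 4, the endpoint $x^+$ of a cycle satisfies $\|F(x^+)\|^2\le(1-c\ell^{-6}K\|v\|)\|v\|^2$. The reciprocal residual therefore increases by at least $c\ell^{-6}K$. It is below $\ell^7/\varepsilon$ at the start of each cycle, and the last cycle has $K\le m$. Thus $\sum K=O(\ell^{13}/\varepsilon)$. Each cycle costs $O(K+\ell^7)=O(K\ell^7)$ iterations and evaluations. □

## 4. A Worst-Case Example

Now let $\bar\beta<1$. Apart from (3)–(5), the notation of this section is independent of the preceding ones. Put $q=2/(1-\bar\beta)$ and $b_{kj}=\beta_{j+1}\cdots\beta_k$. Then

$$d_k=-\sum_{j\le k}b_{kj}F(x_j),\qquad b_{kk}=1,\qquad\sum_{j\le k}b_{kj}\le q.$$

The example contains a slow rotation, which can be solved quickly only by many long steps. Its other coordinates form trees whose nodes transport pulses. A long step makes a pulse launch a stronger pulse in a child node. Too many long steps then contradict (8).

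### 4.1. Construction

Let $M=\ell^{170}$ and $m=\lceil\varepsilon^{-2}\rceil$. Let $\mathcal P$ be the set of powers of two in $[M/\ell,\ \ell^{-17}/\varepsilon]$. For each $P\in\mathcal P$, build a rooted tree of depth $\lceil\ell\rceil+1$ with the following node parameters.

| Node | $\omega$ | $\theta$ | $\lambda$ |
|---|---|---|---|
| Root | $\varepsilon\ell^{-3}$ | $\varepsilon\ell^{-3}$ | $M\varepsilon^2/\ell$ |
| Other | $1/P$ | $\ell^{-12}/P$ | $M\ell^{-20}/P^2$ |

At each node put $V=\ell^{-4}\theta^{-2}$ and $r=(P\theta)^2/\ell$. Then

$$2\varepsilon^2\le\lambda\le\theta\le\omega\le\ell^{-4},\qquad1/\lambda\le V,\qquad P\theta\le\ell^{-12}.$$

A node carries a block $y=(s,y_1,\dots,y_m)$ and the linear map

$$By=\lambda y+(\omega s,\ y_1-\sqrt\omega\,s,\ y_2-y_1,\ \dots,\ y_m-y_{m-1}).$$

For complex $|\zeta|>1$, define

$$\mathcal L_\zeta(y)=\kappa(\zeta)s+\sum_{i=1}^m\zeta^iy_i,\qquad\kappa(\zeta)=\frac{\zeta\sqrt\omega}{\zeta-1+\omega}.$$

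Direct calculation gives

$$\mathcal L_\zeta(By)=-(\zeta-1-\lambda)\mathcal L_\zeta(y)\qquad\text{if }y_m=0.\tag{15}$$

Put $\theta_1=\theta$, $\theta_2=q\theta$, and $\zeta_j=1+\lambda+\theta_j$. A *window* is a positive multiple $\tau$ of $\lceil1/\theta\rceil$ with $\tau\le1/\lambda+4/\theta$. Let $X$ be the difference of two independent Poisson variables of mean $V$, so that $\mathbb E\,u^{\pm X}=e^{V(u+1/u-2)}$. Define the truncated functionals

$$\Psi_{j,\tau}(y)=\zeta_j^{-\tau}\Big(\kappa(\zeta_j)s+\sum_{i=1}^m\zeta_j^i\,\Pr[X\ge i-\tau]\,y_i\Big),\qquad j=1,2.$$

Each nonleaf node has one child for every triple $(\tau,a_1,a_2)$, where $\tau$ is a window and $a_1,a_2$ are integer powers of $1+r$ in $[e^{-\ell^2},e^{\ell^2}]$. The child's *trigger* is

$$\Phi=\frac{\sqrt{\lambda\theta}}\ell\min(a_1,a_2)\Big(2r-\max_{j=1,2}\Big|\frac{\Psi_{j,\tau}(y)}{a_j}-1\Big|\Big)_+ ,$$

computed with the parent's block and parameters. The child's force is $f=(\Phi-s)_+$, where $s$ is the child's own first coordinate. At roots, $f=0$.

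Add one block $w\in\mathbb C\cong\mathbb R^2$. The mapping $F$ is

$$w\mapsto(\varepsilon^2+\mathrm i\varepsilon)w,\qquad y\mapsto By-(f,0,\dots,0)\quad\text{at every node}.$$

Clearly $F(0)=0$. The initial point has $w=1$, has $s=1/\ell$ at each root, and is zero elsewhere. Thus $\|x_0\|^2\le1+2/\ell$.

**Lemma 5.** *This mapping satisfies (2) with $L=6$ and is $\varepsilon^2$-strongly monotone.*

*Proof.* The coefficient of $y_i$ in $\Psi_{j,\tau}$ is at most $C(1+\theta)^{-|i-\tau|}$. For $i>\tau$, this follows from $\Pr[X\ge p]\le u^{-p}e^{V(u-1)^2}$ with $u=\zeta_j(1+\theta)$. The coefficient of $s$ is at most $C\theta^{-1/2}(1+\theta)^{-\tau}$. Schur's test gives

$$\sum_{j,\tau}\Psi_{j,\tau}(y)^2\le C\theta^{-1}\|y\|^2.\tag{16}$$

Let $\Delta$ denote the difference between values at two points. For each $\tau$, only $O(1)$ triggers are nonzero at either point. Each trigger is $(\sqrt{\lambda\theta}/\ell)$-Lipschitz in $(\Psi_{1,\tau},\Psi_{2,\tau})$. By (16), the children of a node satisfy $\sum(\Delta\Phi)^2\le\lambda\|\Delta y\|^2$.

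Completing squares gives $y^T(B-\lambda I)y\ge\frac12\|(B-\lambda I)y\|^2$. Since $\Delta f\,\Delta(\Phi-s)\ge(\Delta f)^2$, we also have $-\Delta f\,\Delta s\ge\frac12(\Delta f)^2-\frac12(\Delta\Phi)^2$. Summing over the nodes,

$$\Delta F^T\Delta x\ge\varepsilon^2|\Delta w|^2+\frac12\sum_{\text{nodes}}\Big(\lambda\|\Delta y\|^2+\|(B-\lambda I)\Delta y\|^2+(\Delta f)^2\Big).$$

Both claims follow. □

### 4.2. Analysis of an Arbitrary Run

Fix a run. By (8), $\|x_k\|\le2$. Put

$$t_k=\sum_{j<k}\xi_j,\qquad A_k=\sum_{j<k}\xi_j\alpha_j,\qquad S_k=A_k+\sum_{j<k}\xi_j^2 .$$

Call $k$ *early* if $k\le\varepsilon^{-2}M^{-2}$ and $A_k\le c_0\varepsilon^{-2}$, where $c_0>0$ is a sufficiently small constant.

**Lemma 6.** *If $k$ is early, then $\|F(x_k)\|,\|F(z_k)\|\ge\varepsilon/2$, and*

$$\alpha_k,\|z_k\|\le\varepsilon^{-4},\qquad\sum_{j\le k}\xi_j^2\le C\varepsilon^{-2},\qquad t_{k+1}\le C\varepsilon^{-2}/M.$$

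*Proof.* Use induction on $k$. With $\mu=\varepsilon^2+\mathrm i\varepsilon$,

$$w_{j+1}=(1-\xi_j\mu)w_j+\xi_j\alpha_j\mu^2\sum_{p\le j}b_{jp}w_p .$$

Therefore $|w_k|\ge1-2\varepsilon^2t_k-4q\varepsilon^2A_k\ge1-5qc_0$. By (8), every step before $k$ has length at most $C\sqrt{c_0}$.

Since $b_{kj}\le\bar\beta^{k-j}$, the mean $\bar w$ of the $w_j$ with weights $b_{kj}$ is within $C\sqrt{c_0}$ of $w_k$. For small $c_0$, the vector $\mu\bar w$ is nearly perpendicular to $w_k$. The $w$-block of $z_k$ thus has modulus at least $1/2$, and $\|d_k\|\ge\varepsilon/2$. This proves the residual bounds.

The last two bounds follow from (8) and the Cauchy–Schwarz inequality. Finally, strong monotonicity and (4) give $\varepsilon^2\alpha_k\|d_k\|\le\|F(x_k)\|\le12$, which bounds $\alpha_k$ and $z_k$. □

The support of a node's block grows by at most two coordinates per iteration, so (15) applies at early indices. Let $\vartheta=\zeta-1-\lambda$. The values $Y(i),Z(i)$ of $\mathcal L_\zeta$ on the blocks of $x_i,z_i$ satisfy

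$$\begin{aligned}Z(i)&=Y(i)+\alpha_i\sum_{p\le i}b_{ip}\big(\vartheta Y(p)+\kappa(\zeta)f(x_p)\big),\\ Y(i+1)&=Y(i)+\xi_i\big(\vartheta Z(i)+\kappa(\zeta)f(z_i)\big).\end{aligned}\tag{17}$$

We use four definitions.

- A quantity is *negligible* if it is $O(\varepsilon^{-C}e^{-\ell^2/2})$.
- An early index $k$ is a *$P$-step* if $\alpha_k\ge2P$ and $\xi_k\alpha_k\ge P^2$.
- A nonroot node is *launched at $(k_0,k_1)$ with strength $D$* if its blocks of $x_j$ ($j\le k_0$) and $d_j$ ($j<k_0$) vanish, $t_{k_1}-t_{k_0}\le1/\theta$, and $\xi_{k_1-1}f(z_{k_1-1})\ge D$. A root is launched at $(0,0)$ with strength $1/\ell$.
- An early index $k\ge k_1$ is *within reach* of a launched node if $t_k-t_{k_0}\le1/\lambda$ and $S_k-S_{k_0}\le V/\sqrt\ell$. For a nonroot node we also require $t_k-t_{k_0}\ge\ell^2/\theta$.

By Lemma 6, every early index is within reach of every root.

**Lemma 7.** *Consider a launched node and an early $i\ge k_0$ with $S_i-S_{k_0}\le V/\sqrt\ell$. If a window satisfies $\tau\ge t_i-t_{k_0}+1/\theta$, then $\Psi_{j,\tau}-\zeta_j^{-\tau}\mathcal L_{\zeta_j}$ is negligible on the blocks of $x_i$ and $z_i$.*

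*Proof.* Put $t=t_i-t_{k_0}$, $S=S_i-S_{k_0}$, $\rho=\ell^2\theta$, and $\zeta=(1+\rho)e^{\mathrm i\phi}$. We have $|1+\xi\vartheta|\le\exp(\xi\rho+\xi^2|\vartheta|^2/2)$. The force terms in (17) are at most $\varepsilon^{-C}$ by Lemma 6. Induction on the running maximum of $|Y|$ gives

$$|Y(i)|+|Z(i)|\le\varepsilon^{-C}\exp(\rho t+q|\vartheta|^2S).$$

The same bound holds for $\hat y(\zeta)=\sum_{p\ge1}\zeta^py_p$, where $y$ is either block.

Put $u=\zeta/\zeta_j$, so that $\rho/3\le|u|-1\le\rho$. Expanding $1/(u-1)$ in powers of $1/u$ shows that the truncation error is

$$\sum_{p\ge1}\zeta_j^{p-\tau}\Pr[X<p-\tau]\,y_p=\frac1{2\pi}\int_0^{2\pi}\hat y(\zeta)\,\zeta^{-\tau}\,\frac{e^{V(u+1/u-2)}}{u-1}\,d\phi .$$

Here

$$|\vartheta|^2\le8\rho^2+4(1-\cos\phi),\qquad\operatorname{Re}(u+1/u-2)\le\rho^2-2(1-\cos\phi).$$

Also $qS\le V/2$, $\rho^2V=1$, and $\rho^2\tau\le5$. The integrand is thus at most $\varepsilon^{-C}e^{-\rho(\tau-t)}\le\varepsilon^{-C}e^{-\ell^2}$ in modulus. □

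The next lemma shows that a long step activates a trigger that has been inactive until very recently.

**Lemma 8.** *Let a nonleaf node of the tree $P$ be launched with strength $D\ge\varepsilon^4$, and let $k$ be a $P$-step within its reach. Some child has a trigger such that:*

(i) $\Phi(z_k)\ge c\ell^{-2}\sqrt{\lambda\theta/\omega}\,P^2\theta^3\alpha_kD$.

(ii) *$\Phi(x_i)=0$ for $i\le k$. If the node is a root, this also holds for early $i>k$ with $t_i-t_k<P/4$ and $S_i-S_k\le\ell^{19.5}P^2$.*

(iii) *$\Phi(z_i)=0$ whenever $t_k-t_i\ge P/4$.*

*Proof.* Choose a window with $2/\theta\le\tau-(t_k-t_{k_0})\le4/\theta$. Let $Y_j(i),Z_j(i)$ be the quantities in (17) for $\zeta=\zeta_j$, multiplied by $\zeta_j^{-\tau}$. All terms in these recursions are nonnegative, so $Y_j$ is nondecreasing. The scaled force terms vanish at a root. Elsewhere they are negligible, since $\tau\ge\ell^2/\theta$.

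Put $e_p=\xi_p\theta(1+q\alpha_p\theta)$. For early $i\le i'$ and a negligible $\iota\ge0$, (17) gives

$$Y_1(i')\le(Y_1(i)+\iota)\prod_{i\le p<i'}(1+e_p),\qquad Y_2(i')\ge Y_2(i)\prod_{i\le p<i'}(1+qe_p).\tag{18}$$

(i) We have $\lambda\tau\le5$ and $\tau-(t_k-t_{k_1})\le5/\theta$. Keeping only the launch term in (17), and using $\ln(1+a)\ge a-a^2$ for $a\ge0$, we get

$$Y_j(k)\ge\zeta_j^{-\tau}\kappa(\zeta_j)D\prod_{k_1\le p<k}(1+\xi_p\theta_j)\ge cD/\sqrt\omega .$$

Also $Z_j(k)\le\varepsilon^{-C}$ by Lemma 7 and (16). We may therefore choose the child with $a_j\le Z_j(k)<(1+r)a_j$. Since $Z_j(k)\ge\alpha_k\theta Y_j(k)$, Lemma 7 gives (i).

By the same lemma, this trigger can be positive at a point in (ii) or (iii) only if the corresponding values $Y_j(i)$ or $Z_j(i)$ equal $(1+O(r))Z_j(k)$ for both $j$.

(ii) We have $Z_1(k)\ge(1+2P\theta)Y_1(k)$, whereas $Y_1(i)\le Y_1(k)$ for $i\le k$. At a root, $P\theta\le\ell^{-20}$. The additional indices therefore satisfy $\sum_{k\le p<i}e_p\le P\theta/2$, and so $Y_1(i)\le(1+P\theta)Y_1(k)$. Since $r=o(P\theta)$, (ii) follows.

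(iii) Suppose that $\Phi(z_i)>0$ and $t_k-t_i\ge P/4$. By (17) and Lemma 6, $Y_j(i)\ge\varepsilon^C$. Divide $Y_j$ and $Z_j$ by $Y_j(k)$, so that $Y_j(k)=1$. All multipliers and reciprocals used below are at most $\varepsilon^{-C}$. Negligible errors thus remain negligible, and we omit them.

Since $Z_j(k)\le1+q^2\alpha_k\theta$ and $\alpha_k\ge P$,

$$|Z_j(k)-Z_j(i)|\le Cr(1+\alpha_k\theta)\le C\ell^{-1}\alpha_kP\theta^2.\tag{19}$$

Let $\varrho=Y_2(i)/Y_1(i)$ and $\Pi=\prod_{i\le p<k}(1+e_p)\ge1+P\theta/4$. By (18), $1/Y_1(i)\le\Pi$ and $1/Y_2(i)\ge1+q(\Pi-1)$. Consequently,

$$1-\varrho\ge cP\theta,\qquad1-Y_2(i)\ge q\varrho\,(1-Y_1(i)).\tag{20}$$

Relation (18) also shows that $Y_2(p)-\varrho Y_1(p)$ is nonpositive for $p\le i$ and nonnegative for $i\le p\le k$.

If $\alpha_i\le\alpha_kb_{ki}$, then (17) gives $Z_1(k)-Z_1(i)\ge\alpha_k\theta$, contrary to (19). Otherwise put $\Gamma=\sum_{p\le i}b_{ip}(Y_2(p)-\varrho Y_1(p))\le0$. From (17) and (20),

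$$(Z_2-q\varrho Z_1)(k)-(Z_2-q\varrho Z_1)(i)\ge q\theta\big[\alpha_k(1-\varrho)+(\alpha_kb_{ki}-\alpha_i)\Gamma\big]\ge c\alpha_kP\theta^2 .$$

This also contradicts (19). □

**Lemma 9.** *In Lemma 8, put $D'=\ell^{72}(\varepsilon P)^4$ if the node is a root, and $D'=\ell D$ otherwise. Let $k'$ be the first index with $t_k-t_{k'}<P/4$.*

(i) *We have $\|x_{k+1}\|\ge D'$. If $\xi_k\le\ell^{11}P$, the child is launched at $(k',k+1)$ with strength $D'$.*

(ii) *Fewer than $\ell$ of the $P$-steps $i>k$ satisfy both $t_i-t_k<P/4$ and $S_i-S_k\le\ell^{19.5}P^2$.*

*Proof.* By Lemma 8 and induction, the child's blocks of $x_j$ ($j\le k'$) and $d_j$ ($j<k'$) vanish. Let $s_j$ be its first coordinate at $x_j$. The corresponding component of $F$ is $\omega's-f$, where $1/P\le\omega'\le2/P$.

Suppose that $\Phi(x_p)=0$ and $s_p\ge0$ for all $p\le j$. Then $f(x_p)=0$, so $s(z_j)\le(1-\alpha_j\omega')s_j$. It follows that

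$$s_{j+1}\ge(1-2\xi_j/P)s_j.\tag{21}$$

If $j$ is a $P$-step, then $s(z_j)\le-\alpha_js_j/(2P)$, and so

$$s_{j+1}\ge\xi_jf(z_j)\ge\xi_j\Phi(z_j)+Ps_j/2.\tag{22}$$

(i) For $k'\le j<k$ we have $\xi_j<P/4$, so (21) keeps $s_j$ nonnegative. By (22) and Lemma 8(i),

$$s_{k+1}\ge\xi_kf(z_k)\ge c\ell^{-2}\sqrt{\lambda\theta/\omega}\,P^4\theta^3D .$$

The right side equals $c\ell^{72.5}(\varepsilon P)^4$ at a root and $c\ell^{31}D$ elsewhere. If $\xi_k\le\ell^{11}P$, then $t_{k+1}-t_{k'}\le\ell^{12}P$, as a launch requires.

(ii) Apply the argument to the root, so that $s_{k+1}\ge\varepsilon^4$. By Lemma 8(ii), relations (21)–(22) persist over the stated range. Each further $P$-step multiplies $s$ by at least $P/2\ge\ell$. The other steps together multiply it by at least $1/2$. Since $\ell^\ell\varepsilon^4/2>2$, the claim follows. □

**Theorem 2.** *Let $\bar\beta<1$, and let $\varepsilon$ be sufficiently small. There exist a dimension $n$, a mapping $F$, and a point $x_0$ satisfying Assumption H such that every run has*

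$$\min\{\|F(x_k)\|,\|F(z_k)\|\}>\varepsilon\qquad\text{for all }k\le c\,\varepsilon^{-2}\ln^{-340}(1/\varepsilon).$$

*Proof.* We show that, in the example above, every $k\le\varepsilon^{-2}M^{-2}$ is early. Suppose not, and let $N$ be the first exception. Then $A_N>c_0\varepsilon^{-2}$.

*Many steps have a common scale.* For $k<N$, put $P_k=\min\{\alpha_k/2,\sqrt{\xi_k\alpha_k}\}$. By Lemma 6, for a large constant $C_1$ the steps with $\xi_k>C_1\alpha_k$ contribute at most half of $A_N$. The other steps satisfy $\xi_k\alpha_k\le4C_1P_k^2$. Hence $\sum_{k<N}P_k^2\ge c\varepsilon^{-2}$.

The steps with $P_k<2M/\ell$ contribute at most $4\varepsilon^{-2}/\ell^2$ to this sum. No step has $P_k\ge\max\mathcal P$, because Lemma 9(i) at the root would give $\|x_{k+1}\|\ge\ell^4/16$. Therefore some $P\in\mathcal P$ has at least $c\varepsilon^{-2}/(\ell P^2)\ge c\ell^{33}$ $P$-steps.

*Some of them are close together.* Divide these steps into consecutive groups of $\lceil\ell^{18}\rceil$, discarding any remainder. At early indices $S_k+Mt_k\le C\varepsilon^{-2}$. Hence there is a group across which $S$ increases by at most $C\ell^{19}P^2$ and $t$ increases by at most $C\ell^{19}P^2/M$.

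By Lemma 9(ii), advancing $\lceil\ell\rceil$ places in this group increases $t$ by at least $P/4$. Put $J=\lceil\ell\rceil\lceil4\ell^{14}\rceil$, and select the steps in places $J,2J,\dots,(\lceil\ell\rceil+1)J$. They all precede the end of the group, so each has $\xi_k\le\ell^{11}P$. Their $t$-values are at least $\ell^{14}P$ apart, and they exceed that of the group's first step by at least $P/4$.

*The pulses grow too large.* The first selected step launches a child of the root with strength at least $\varepsilon^4$. By the bounds just obtained, each later selected step is within reach of the node launched by its predecessor. By Lemma 9(i), it launches a child at least $\ell$ times stronger. The last one gives an iterate of norm at least $\ell^\ell\varepsilon^4>2$, a contradiction.

Lemma 6 now bounds all residuals below by $\varepsilon/2$ for $k\le\varepsilon^{-2}\ell^{-340}$. The mapping $x\mapsto F(2x)/12$, with initial point $x_0/2$, satisfies Assumption H and has residuals at least $\varepsilon/24$. Carrying out the construction with $25\varepsilon$ in place of $\varepsilon$ finishes the proof. □

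## 5. The Threshold and Its Application

### 5.1. The Best Complexity Exponent

Let $N_{\bar\beta}(\varepsilon)$ be the least $N$ with the following property. For every problem satisfying Assumption H, in any dimension, some run has an iterate or trial point of index at most $N$ with residual at most $\varepsilon$.

**Theorem 3.** *For every $\bar\gamma\in[1,2)$,*

$$\lim_{\varepsilon\to0}\frac{\ln N_{\bar\beta}(\varepsilon)}{\ln(1/\varepsilon)}=\begin{cases}2,&0\le\bar\beta<1,\\1,&\bar\beta>1.\end{cases}$$

*Proof.* In view of Theorems 1 and 2, only two standard bounds remain.

First, take $\beta_k=0$, $\alpha_k=1/2$, and $\gamma_k=1$. Then $\|x_{k+1}-x_k\|\ge\|F(x_k)\|/4$, and (8) gives $N_{\bar\beta}(\varepsilon)=O(\varepsilon^{-2})$.

Second, consider the usual chain example (cf. [9]):

$$F(x)=\tfrac12\big(x^{(1)}-n^{-1/2},\ x^{(2)}-x^{(1)},\ \dots,\ x^{(n)}-x^{(n-1)}\big),\qquad x_0=0.$$

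It satisfies Assumption H. For $2k+1<n$, the last coordinates of $x_k$ and $z_k$ vanish. The components of $F$ then sum to $-1/(2\sqrt n)$, so the residual is at least $1/(2n)$. Thus $N_{\bar\beta}(\varepsilon)\ge c/\varepsilon$. □

### 5.2. The LJJ CGPM

With $F_k=F(x_k)$, the method of [5] uses $\gamma_k=1$ and

$$\beta_k^{\rm LJJ}=\frac{\|F_k\|^2-\max\{0,(\|F_k\|/\|F_{k-1}\|)F_k^TF_{k-1}\}}{\nu(\|F_k\|^2+\|d_{k-1}\|^2)}\in[0,1/\nu].$$

The experiments in [5] take $\nu=2.6$. Our example is solvable, monotone, and Lipschitz, so it meets the assumptions of [5] with feasible set $\mathbb R^n$. Theorem 2 therefore gives the following.

**Corollary 1.** *Let $\nu>1$, and replace the line search of the LJJ CGPM by any rule that returns $\alpha_k>0$ with $F(z_k)^Td_k\le0$. In the worst case over all dimensions, the resulting method needs $\Omega(\varepsilon^{-2}\ln^{-340}(1/\varepsilon))$ iterations.*

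This covers dynamically adjusted disturbance factors, as well as Armijo-type, Wolfe-type, and randomized searches that ensure separation. The number of evaluations made by the search is unrestricted.

**Remark 1.** Theorem 1 cannot extend to all convex constraints. Take $F(x)=(0,x^{(2)})$ in the plane, and let the feasible set be a line through the origin at angle $\phi$ to the first axis. Start on this line, and follow each step (5) by projection onto it. Step (5) changes only $x^{(2)}$, by at most $2|x^{(2)}|$. Hence $\|x_{k+1}\|\ge(1-2\sin^2\phi)\|x_k\|$. With $\|x_0\|=1$ and $\sin\phi=2\varepsilon$, every choice of directions needs $\Omega(\varepsilon^{-2})$ iterations.

## 6. Conclusions

For relaxed two-term CGPMs with nonnegative conjugate parameters on unconstrained cocoercive equations, the best complexity exponent falls from 2 to 1 as the parameter bound passes 1. Below the threshold, the direction forgets old residuals geometrically, and no line search compensates for this. Above it, the direction can retain one residual, which suffices for a nearly optimal rate.

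The results are asymptotic, their logarithmic factors have not been optimized, and no practical advantage is claimed. Algorithm 1 uses cocoercivity and under-relaxation. It does not use the LJJ formula or retain its trust region property. The endpoint $\bar\beta=1$ remains open, as does the LJJ formula with $1/2<\nu\le1$. It is also open whether $\bar\beta>1$ permits acceleration with exact projections, or for mappings that are only monotone and Lipschitz.
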